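\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\V}{\mathrm V}
\newcommand{\G}{\mathrm G}
\newcommand{\N}{\mathrm N}
\newcommand{\Prob}{\mathbb P}

\title{\bf Towers of Exponentials in Interval Consensus\\ with a Common Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In interval consensus each agent clips its state to an interval before transmitting it. If the agreed value is interior to all the intervals, every constraint is met after a finite time. We show that this time can be a tower of exponentials in the number of agents, even with unit weights and the same interval for everyone. With five agents it can exceed $10^{14000}$. We then find the exact height of the tower for every strongly connected network, assuming that the agents share their lower bound and start uniformly at random in a cube around it where the upper bounds are inactive. There is an integer $R$, read off from the degrees and the grounded Laplacian eigenvalues, such that the time of the last switch exceeds the $R$-fold exponential of $y$ with probability $e^{-\Theta(y)}$. The largest value of $R$ for $n$ agents is $n-1$ on directed networks and, for $n\ge5$, $\lfloor (n-1)/2\rfloor$ on weighted undirected networks. The same law holds in discrete time for every step size below the reciprocal of the largest degree.
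\end{abstract}

\section{Introduction}

A consensus protocol drives the agents of a network to a common value through exchanges between neighbors. In the interval consensus protocol of Fontan, Shi, Hu and Altafini \cite{FSHA}, each agent also has an interval of acceptable values, and it reports the point of that interval nearest to its state. On a strongly connected graph the states converge to a common point of the intervals whenever there is one. This holds in continuous and in discrete time \cite[Theorems 1 and 6]{FSHA}, and it has been extended to random networks \cite{Fu}.

The constraints of this protocol are soft, since states may violate them on the way. The proof in \cite{FSHA} shows that if the limit is interior to all the intervals, then the violations stop at a finite time, after which the protocol is linear. It gives no estimate of that time. Such an estimate is a natural next step: it would say when the constraints are met, and from when the linear theory can be used to compute the outcome.

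Related questions have been studied for other systems. For piecewise linear and piecewise analytic dynamics there are results on long-time switching \cite{SHP} and uniform bounds on the number of switches over a finite horizon \cite{Shen}. For strongly convex, nondegenerate problems, the proximal gradient method finds its final active set in a number of steps logarithmic in the inverse nondegeneracy margin \cite{NSH}. On the side of lower bounds, the closest published work we know is that of \v S\'\i ma and Orponen \cite{SO}, who construct symmetric saturated networks with exponentially long transients. Their construction uses weights of both signs and of very different sizes.

In this paper we show that no bound given by a fixed number of exponentials of the network size can be added to the theorems of \cite{FSHA}. The examples are very plain. One is the binomial tree with unit weights and the interval $[0,1]$ at every node. Each agent switches at most once, and the states converge exponentially fast. Nevertheless the last agent enters its interval only after a tower of exponentials.

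The cause is a resonance. An agent below its interval approaches the lower bound at a rate equal to its degree. It crosses the bound only if it is pushed by agents that have already crossed, and their states are decaying too. When the two rates coincide, the crossing time is about the reciprocal of the relative size of the push. During this wait the push available for the next agent becomes exponentially smaller. The principle that a slow drift combined with an exponential contraction produces exponentially flat transition maps is classical in the study of planar polycycles \cite{Il}. Here it is supplied by the degrees of the graph.

For agents with a common lower bound, this mechanism accounts for the whole tail of the last switching time under random initial states. We count the resonances that a network can chain together, and we prove that the count is exactly the height of the tower. We also maximize the count over networks of a given size. It is suggested in \cite[Remark 1]{FSHA} that symmetric interactions do little to simplify the stability analysis. For the present question their effect can be stated exactly: they halve the largest possible height.

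\section{Problem Definition}

\subsection{The Model}

Let $\G$ be a strongly connected simple directed graph on a set $\V$ of $n\ge2$ nodes. Node $i$ listens to its neighbors $j\in\N_i$ with weights $a_{ij}>0$, and the corresponding edges are directed from $j$ to $i$. We call $\G$ \emph{undirected} if the weight matrix $A$ is symmetric. Put $d_i=\sum_{j}a_{ij}$, $\Delta=\max_i d_i$ and $L=\operatorname{diag}(d_i)-A$. With $\psi_j$ the projection onto $[p_j,q_j]$, the protocol is
\begin{equation}\label{eq:sys}
\dot x_i=\sum_{j\in\N_i}a_{ij}\big(\psi_j(x_j)-x_i\big),\qquad i\in\V .
\end{equation}
Throughout the paper we assume
\begin{equation}\label{eq:ass}
p_i=0\ \text{ and }\ q_i\ge1\ \text{ for all } i,\qquad x(0)\in[-1,1]^n .
\end{equation}
By \cite[Theorem 1]{FSHA}, all states converge to one value $c^*\ge0$. The cube in \eqref{eq:ass} is positively invariant, so node $j$ transmits $u_j=\max\{x_j,0\}$. Writing $f_i=\sum_j a_{ij}u_j\ge0$, we have
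\begin{equation}\label{eq:voc}
e^{d_it}x_i(t)=x_i(0)+\int_0^te^{d_is}f_i(s)\,ds .
\end{equation}
Thus $e^{d_it}x_i(t)$ is nondecreasing, and a node that enters its interval stays there. Define the \emph{entry times} and the \emph{last switching time} by
\[
t_i=\inf\{t\ge0:x_i(t)\ge0\}\in[0,\infty],\qquad T=\max\{t_i:t_i<\infty\},
\]
with $T=0$ if no node enters. The dynamics is linear from time $T$ on. If all nodes enter, $T$ is the first time at which all constraints hold.

We write $\exp_0(y)=y$ and $\exp_{j+1}(y)=e^{\exp_j(y)}$.

\subsection{Examples}\label{sec:graphs}

A common lower bound arises when the agents exchange a quantity that cannot be reported as negative, such as a price or a load. We will use two networks with unit weights, each divided into levels $\V_0,\dots,\V_k$, where $k\ge1$ and $\V_0=\{0\}$.
\begin{itemize}
\item \emph{The staircase $\mathrm H_k$.} The nodes are $0,\dots,k$, and $\V_j=\{j\}$. Node $i$ listens to all nodes $l>i$ and, if $i\ge1$, to node $i-1$.
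\item \emph{The binomial tree $\mathrm B_k$.} The nodes are $0,\dots,2^k-1$. For $j\ge1$, $\V_j=\{2^{j-1},\dots,2^j-1\}$, and each $i\in\V_j$ is joined to $i-2^{j-1}$ by an undirected edge.
\end{itemize}
In both networks the sets $U_j=\V_0\cup\dots\cup\V_j$ have the following properties.
\begin{itemize}
\item[(a)] $U_j$ induces a strongly connected graph.
\item[(b)] Every node of $U_j$ has exactly $k-j$ neighbors outside $U_j$.
\item[(c)] Every node of $\V_{j+1}$ has degree $k-j$ and exactly one neighbor in $U_j$.
\end{itemize}

\subsection{Paper Outline}

After the preliminary estimates of Section~\ref{sec:back}, we answer two questions.
\begin{itemize}
\item[(I):] How large can $T$ be with unit weights? Section~\ref{sec:unit} gives explicit towers on $\mathrm H_k$ and $\mathrm B_k$.
\item[(II):] What determines the height? Section~\ref{sec:law} finds it for every network under \eqref{eq:ass} with random initial states, and computes its extreme values.
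\end{itemize}
Section~\ref{sec:dt} treats discrete time, and Section~\ref{sec:num} works out some small cases.

\section{Background Material}\label{sec:back}

Norms are maximum norms, and inequalities between vectors are componentwise. The letter $K$ denotes a constant, at least $1$, that depends only on the weighted graph and may change from line to line.

\subsection{Grounded Laplacians}

For $S\subseteq\V$, let $L_S$ be the principal submatrix of $L$ indexed by $S$. Let $\lambda(S)$ be the smallest real part of its eigenvalues, with $\lambda(\emptyset)=\infty$. For nonempty $S$, Perron--Frobenius theory \cite{BP} applied to the nonnegative matrix $\Delta I-L_S$ gives the following facts.
\begin{itemize}
\item[P1.] $0\le\lambda(S)\le\min_{i\in S}d_i$. If $S'\subsetneq S$ then $\lambda(S')\ge\lambda(S)$, strictly so if $S$ is strongly connected.
\item[P2.] There are a strongly connected $C\subseteq S$ and a positive vector $v$ with $L_Cv=\lambda(S)v$.
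\item[P3.] For $t\ge0$ the matrix $e^{-tL_S}$ is nonnegative, with norm at most $K(1+t)^{n-1}e^{-\lambda(S)t}$. If all rows of $L_S$ have sum $\mu$, then $\lambda(S)=\mu$ and the norm is $e^{-\mu t}$.
\end{itemize}
Fix $\gamma\in(0,1]$ such that $|d_i-\lambda(S)|\ge2\gamma$ for all $i$ and $S$ with $d_i\ne\lambda(S)$.

For $i\notin S$, let $S[i]$ be the set of nodes of $S$ from which a directed path inside $S\cup\{i\}$ leads to $i$. It grows with $S$. It contains every node of $S$ that is a neighbor of $i$ or of a node of $S[i]$.

\subsection{Decay and Growth Estimates}

\begin{lemma}\label{lem:decay}
Let $U\subseteq\V$ and $0\le a\le t$. Suppose that every node outside $U$ that is a neighbor of a node of $U$ transmits $0$ on $[a,t)$. Then $u_U(t)\le e^{-(t-a)L_U}u_U(a)$. In particular, for any node $i$,
\[
\|u_U(t)\|\le K\|u_U(a)\|\cdot
\begin{cases}
(1+t)^{n-1}e^{-d_i(t-a)}&\text{if } d_i\le\lambda(U),\\
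e^{-(d_i+\gamma)(t-a)}&\text{if } d_i<\lambda(U).
\end{cases}
\]
\end{lemma}

\begin{proof}
Each $u_l$ is Lipschitz. We have $\dot u_l=f_l-d_lu_l$ where $u_l>0$, and $\dot u_l=0\le f_l$ almost everywhere on $\{u_l=0\}$. Hence $\dot u_U\le-L_Uu_U$ almost everywhere on $[a,t]$, and P3 applies.
\end{proof}

If $i\notin S$ and all nodes outside $S$ transmit $0$, then the lemma applies to $U=S[i]$, and $f_i\le\Delta\|u_{S[i]}\|$. Here $\|u_\emptyset\|=0$.

For estimates in the other direction, say that $S$ is \emph{established at time} $b\ge1$ if
\[
e^{d_lb}x_l(b)\ge e^{-b}\qquad\text{for all } l\in S .
\]
By \eqref{eq:voc}, $S$ is then established at all later times.

\begin{lemma}\label{lem:grow}
Let $S$ be established at time $b$, and let $i\notin S$.
\begin{itemize}
\item[(i)] If $P\subseteq S$ is established at time $a\le b$ and $d_i\ge\lambda(S[i]\cap P)$, then $S\cup\{i\}$ is established at time $b+e^{Ka}$.
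\item[(ii)] If $d_i>\lambda(S[i])$, then $S\cup\{i\}$ is established at time $Kb$.
\item[(iii)] If $\N_i\cap S\ne\emptyset$ and $t_i\le b$, then $S\cup\{i\}$ is established at time $Kb$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Put $\mu=\lambda(S[i]\cap P)$, which is finite. Take $C\subseteq S[i]\cap P$ and $v$ as in P2, with $\|v\|=1$. Since $\dot x_C\ge-L_Cx_C$ and $\mu\ge0$,
\[
x_C(t)\ge e^{-(\Delta+1)a}e^{-\mu t}v,\qquad t\ge a .
\]
Such a bound travels along edges. Suppose that $m\in S$, $l\in\N_m$, and $x_l(s)\ge\theta e^{-\mu s}$ for all $s\ge s_0$, where $\theta>0$ and $s_0\ge b$. For $t\ge s_0+1$ we have $x_m(t-1)\ge0$, so
\[
x_m(t)\ge a_{ml}\int_{t-1}^te^{-d_m(t-s)}\theta e^{-\mu s}\,ds\ge a_{ml}e^{-\Delta}\theta e^{-\mu t}.
\]
Following a simple path from $C$ to $i$ inside $S\cup\{i\}$, we get a constant $K_1$ with $f_i(t)\ge e^{-K_1a-\mu t}$ for $t\ge b+n$. For these $t$, \eqref{eq:voc} gives
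\begin{equation}\label{eq:push}
e^{d_it}x_i(t)\ge-1+e^{-K_1a}\int_{b+n}^te^{(d_i-\mu)s}\,ds .
\end{equation}
The right side is at least $1$ for $t\ge b+n+2e^{K_1a}$.

(ii) Use \eqref{eq:push} with $P=S$ and $a=b$. For $t\ge b+n+1$ its right side is at least $-1+e^{-K_1b+\gamma(t-1)}$, which is at least $1$ at $t=Kb$ for a large enough $K$.

(iii) Take $l\in\N_i\cap S$. Then $f_i(t)\ge a_{il}e^{-b-\Delta t}$ for $t\ge b$. As $x_i(b)\ge0$, it follows that $e^{d_it}x_i(t)\ge a_{il}e^{-b-\Delta(b+1)}\ge e^{-Kb}$ for $t\ge b+1$.
\end{proof}

\section{Unit Weights: A Tower of Exponentials}\label{sec:unit}

Define $\tau_0=0$ and $\tau_{j+1}=\tau_j+1+e^{\tau_j}$, so that $\tau_k\ge\exp_{k-1}(2)$.

\begin{theorem}\label{thm:tower}
Consider \eqref{eq:sys} under \eqref{eq:ass} on $\mathrm H_k$ (where $n=k+1$) or on $\mathrm B_k$ (where $n=2^k$). Suppose that
\begin{equation}\label{eq:init}
x_0(0)=\delta>0,\qquad x_i(0)\le-2\delta\quad\text{for all } i\ne0 .
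\end{equation}
Then every node enters its interval, but $T\ge\tau_k$. Moreover $0<c^*<e^{-\tau_k}$.
\end{theorem}

\begin{remark}
The delay is not due to slow convergence. By \eqref{eq:voc}, $0\le u_i-x_i\le e^{-d_it}$. So $\dot x=-Lx+A(u-x)$ is a linear consensus system with an exponentially vanishing input, and it converges exponentially, uniformly over the cube.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:tower}}

By (b), all rows of $L_{U_j}$ have sum $k-j$. Hence $\lambda(U_j)=k-j$.

\medskip\noindent{\bf Step 1}. We show that all nodes enter. The set $U_0$ is established at some time, because $\delta>0$. Suppose that $U_j$ is established at some time, and let $i\in\V_{j+1}$. By (a) and (c), $U_j[i]=U_j$ and $d_i=\lambda(U_j)$. Lemma~\ref{lem:grow}(i) therefore applies with $P=S=U_j$. By induction, all states are positive at some finite time. The dynamics is then linear consensus, so $c^*>0$.

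\medskip\noindent{\bf Step 2}. We claim that $t_i\ge\tau_{j+1}$ for all $0\le j<k$ and $i\in\V_{j+1}$. Otherwise, take a counterexample $i\in\V_{j+1}$ with the smallest $t_i$. Then $u$ vanishes outside $U_j$ on $[0,t_i]$. If $j\ge1$, it also vanishes outside $U_{j-1}$ on $[0,\min\{\tau_j,t_i\}]$. By Lemma~\ref{lem:decay} and P3, on $[0,t_i]$ the norm $\|u\|$ decays at rate at least $k-j+1$ before $\tau_j$, and at rate at least $k-j$ afterwards. Node $i$ has one neighbor in $U_j$, so
\[
e^{(k-j)t}f_i(t)\le\delta e^{-\min\{t,\tau_j\}},\qquad 0\le t\le t_i .
\]
Since $t_i<\tau_{j+1}$, \eqref{eq:voc} yields the contradiction
\[
2\delta\le\delta\int_0^{t_i}e^{-\min\{t,\tau_j\}}dt
<\delta\big(1-e^{-\tau_j}+(\tau_{j+1}-\tau_j)e^{-\tau_j}\big)=2\delta .
\]

\medskip\noindent{\bf Step 3}. The first two steps give $T\ge\tau_k$. Up to time $\tau_k$, $u$ vanishes outside $U_{k-1}$, so $\|u(\tau_k)\|\le\delta e^{-\tau_k}$. Lemma~\ref{lem:decay} with $U=\V$ shows that $\|u\|$ never increases. Hence $c^*\le\delta e^{-\tau_k}<e^{-\tau_k}$. \hfill$\square$

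\section{Arbitrary Networks: The Exact Height}\label{sec:law}

Lemma~\ref{lem:grow} describes a fast and a slow way for a set of nodes to pull in another node. The next definition counts how many slow rounds can follow each other.

\begin{definition}
Let $P\subseteq S\subseteq\V$. The set $S$ is a \emph{barrier over} $P$ if every $i\notin S$ satisfies
\begin{equation}\label{eq:bar}
d_i\le\lambda(S[i])\qquad\text{and}\qquad d_i<\lambda(S[i]\cap P).
\end{equation}
For a \emph{seed} $Q\subseteq\V$, put $S_{-1}=\emptyset$, and let $S_j$ be the smallest barrier over $S_{j-1}$ that contains $Q$. Let $r(Q)$ be the least $j\ge0$ with $S_{j+1}=S_j$. The \emph{resonance depth} of $\G$ is $R(\G)=\max_Qr(Q)$.
\end{definition}

The smallest barrier exists: $\V$ is a barrier over $P$, and by P1 so is the intersection of two such barriers. To find $S_j$, start from $S=Q\cup S_{j-1}$ and repeatedly add a node that violates \eqref{eq:bar} with $P=S_{j-1}$. By P1 each added node lies in $S_j$, so the procedure ends at $S_j$.

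\begin{theorem}\label{thm:law}
Let $\G$ be strongly connected, with $R=R(\G)$. Assume \eqref{eq:ass}, and let $x(0)$ be uniform on $[-1,1]^n$. There is $K$, depending only on the weighted graph, such that for all sufficiently large $y$,
\[
e^{-Ky}\le\Prob\big(T>\exp_R(y)\big)\le e^{-y/K}.
\]
\end{theorem}

Thus the tail of $T$ is exponential for $R=0$ and polynomial for $R=1$. For $R\ge2$ it lies between two negative powers of the $(R-1)$-fold iterated logarithm. The next result gives the largest depth at each network size.

\begin{theorem}\label{thm:max}
(i) The largest resonance depth of a strongly connected network with $n$ nodes is $n-1$. It is attained by $\mathrm H_{n-1}$.

(ii) For $n\ge5$, the largest resonance depth of a connected, weighted, undirected network with $n$ nodes is $\lfloor(n-1)/2\rfloor$.

(iii) The resonance depth of a connected undirected network is at most its number of distinct degrees. Also, $R(\mathrm B_k)=k$.
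\end{theorem}

\begin{remark}
Positive depth requires an equality $d_i=\lambda(S)$ with $i\notin S$. Since $L_S$ does not involve row $i$ of $A$, almost every choice of weights on a given directed graph has $R=0$. Towers come from structured weights, such as unit weights. They need no fine tuning of the initial state, as \eqref{eq:init} shows.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:law}}

\begin{lemma}\label{lem:cascade}
If a seed $Q$ is established at time $b$, then $S_j$ is established at time $\exp_j(Kb)$ for $0\le j\le r(Q)$.
\end{lemma}

\begin{proof}
Build each $S_j$ by adding violating nodes one at a time. For $j=0$ only the first inequality in \eqref{eq:bar} can fail. So by Lemma~\ref{lem:grow}(ii), $S_0$ is established at time $b_0=K^nb$. Suppose that $S_{j-1}$ is established at time $b_{j-1}$. By parts (i) and (ii) of that lemma, with $P=S_{j-1}$, each addition either increases the time by $e^{Kb_{j-1}}$ or multiplies it by $K$. There are at most $n$ additions, so $S_j$ is established at time $b_j=e^{K_2b_{j-1}}$ for a constant $K_2\ge1$. Finally $2K_2b_j\le e^{2K_2b_{j-1}}$, whence $b_j\le\exp_j(2K_2b_0)$.
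\end{proof}

Steps 1 to 3 below prove the upper bound, and Steps 4 and 5 prove the lower bound. Let $0<\delta\le1/e$.

\medskip\noindent{\bf Step 1}. Call $x(0)$ \emph{good} if none of its coordinates lies in $[0,\delta]$ and
\begin{equation}\label{eq:good}
e^{d_it_i}f_i(t_i)\ge\delta(1+t_i)^{-2}\qquad\text{whenever } 0<t_i<\infty .
\end{equation}
We show that this has probability at least $1-n\delta$. Fix $i$ and the initial states of the other nodes. Let $\tilde f_i$ be the input that $i$ would receive if it transmitted $0$ forever, and put
\[
F_i(t)=\int_0^te^{d_is}\tilde f_i(s)\,ds .
\]
This function is nondecreasing, continuously differentiable, and independent of $x_i(0)$. If $x_i(0)<0$, then $\tilde f_i=f_i$ up to time $t_i$, so $t_i$ is the first time at which $F_i=-x_i(0)$. Hence \eqref{eq:good} can fail for $i$ only if $-x_i(0)\in F_i(Z)$, where $Z=\{t\ge0:F_i'(t)<\delta(1+t)^{-2}\}$. The set $F_i(Z)$ has measure at most $\int_ZF_i'\le\delta$. So each node contributes at most $\delta/2+\delta/2$ to the probability of failure.

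\medskip\noindent{\bf Step 2}. Let $x(0)$ be good. Consider a node $i$ with $0<t_i<\infty$, and put $E_i=\{l:t_l<t_i\}$. All nodes outside $E_i$ transmit $0$ on $[0,t_i]$. If $d_i<\lambda(E_i[i])$, then Lemma~\ref{lem:decay} and \eqref{eq:good} give $\delta(1+t_i)^{-2}\le Ke^{-\gamma t_i}$. Therefore, with $b=K\log(1/\delta)$ for a suitable $K$,
\begin{equation}\label{eq:early}
d_i<\lambda(E_i[i])\quad\Longrightarrow\quad t_i\le b .
\end{equation}

\medskip\noindent{\bf Step 3}. Take the seed $Q=\{l:t_l\le b\}$, and let $r=r(Q)$. The nodes with $t_l=0$ start above $\delta\ge e^{-b}$, so they are established at time $b$. By \eqref{eq:voc}, each other node of $Q$ has a neighbor that entered strictly earlier. Adding these nodes in order of entry and using Lemma~\ref{lem:grow}(iii), we find that $Q$ is established at time $Kb$. By Lemma~\ref{lem:cascade}, all nodes of $S_r$ enter by time $\exp_R(K\log(1/\delta))$.

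No other node ever enters. Suppose that $i\notin S_r$ is a first one to do so. Then $E_i\subseteq S_r$. Since $S_r$ is a barrier over itself, $d_i<\lambda(S_r[i])\le\lambda(E_i[i])$. Now \eqref{eq:early} puts $i$ in $Q\subseteq S_r$, a contradiction. We conclude that
\[
\Prob\big(T>\exp_R(K\log(1/\delta))\big)\le n\delta ,
\]
which gives the upper bound.

\medskip\noindent{\bf Step 4}. Suppose that $R\ge1$, and choose a seed $Q$ with $r(Q)=R$. Let $x_l(0)\in(0,\delta]$ for $l\in Q$ and $x_l(0)\le-1/2$ for $l\notin Q$. This event has probability at least $(\delta/4)^n$. The seed is established at some time, so all nodes of $S_R$ enter by Lemma~\ref{lem:cascade}. Define the increasing sequence
\[
h_0=0,\qquad h_{j+1}=\delta^{-1/(2n)}e^{\gamma h_j/n}.
\]
We claim that for small $\delta$, $t_i>h_{j+1}$ whenever $0\le j<R$ and $i\notin S_j$.

Otherwise, take a counterexample $(i,j)$ with the smallest $t_i$, and put $U=S_j[i]$. The nodes outside $S_j$ transmit $0$ on $[0,t_i]$. If $j\ge1$, those outside $S_{j-1}$ transmit $0$ on $[0,\min\{h_j,t_i\}]$. On this shorter interval, Lemma~\ref{lem:decay} applies to $U\cap S_{j-1}$, and the second inequality of \eqref{eq:bar} gives
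\[
\|u_U(t)\|\le K\delta e^{-(d_i+\gamma)t},\qquad 0\le t\le\min\{h_j,t_i\}.
\]
For $j=0$ this bound concerns only $t=0$ and is clear. Next, Lemma~\ref{lem:decay} for $U$ and the first inequality of \eqref{eq:bar} give
\[
\|u_U(t)\|\le K\delta e^{-\gamma h_j}(1+t)^{n-1}e^{-d_it},\qquad h_j\le t\le t_i .
\]
Insert both bounds in \eqref{eq:voc}, using $f_i\le\Delta\|u_U\|$ and $t_i\le h_{j+1}$. We obtain
\[
\tfrac12\le K\delta\big(1+e^{-\gamma h_j}(1+h_{j+1})^n\big)\le K\delta\big(1+2^n\delta^{-1/2}\big),
\]
which is false for small $\delta$. The claim follows, and $T>h_R$ because $S_R\ne S_{R-1}$.

Now choose $\delta=(\gamma/n)^{2n}e^{-2ny}$. The numbers $\sigma_j=\gamma h_j/n$ satisfy $\sigma_0=0$ and $\sigma_{j+1}=e^{y+\sigma_j}$. So $T>h_R\ge\sigma_R\ge\exp_R(y)$ with probability at least $e^{-Ky}$.

\medskip\noindent{\bf Step 5}. Suppose that $R=0$. Choose $i$ and $l\in\N_i$, and put $\eta=e^{-\Delta(y+1)}$. Let $x_l(0)\in[\eta/2,\eta]$, and let all other initial states be negative. No transmitted value exceeds $\eta$, and this remains true when $i$ is made to transmit $0$ forever. Thus on $[0,y+1]$ the function of Step 1 satisfies
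\[
F_i(t)\le\eta e^{d_it}\le1,\qquad F_i'(t)\ge a_{il}\tfrac\eta2e^{-\Delta t}\ge a_{il}\tfrac{\eta^2}2 .
\]
If $-x_i(0)\in(F_i(y),F_i(y+1)]$, then $y<t_i<\infty$. Hence $\Prob(T>y)\ge\eta^3/K$, which is the required bound. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:max}}

All the constructions rely on one criterion.

\begin{lemma}\label{lem:ladder}
Let $\V_0,\dots,\V_k$ be a partition of $\V$ into nonempty sets such that each $U_j=\V_0\cup\dots\cup\V_j$ is strongly connected. Suppose that for $0\le j<k$, each $i\in\V_{j+1}$ has a neighbor in $U_j$ and has degree $\lambda(U_j)$. Then $R(\G)\ge k$.
\end{lemma}

\begin{proof}
Put $U_{-1}=\emptyset$. By P1, $\lambda(U_j)$ is strictly decreasing in $j$. So every $i\notin U_j$ has $d_i\le\lambda(U_j)<\lambda(U_{j-1})$, and $U_j$ is a barrier over $U_{j-1}$. Let $j\ge1$ and let $S$ be any barrier over $U_{j-1}$. A node $i\in\V_j\setminus S$ would have $S[i]\supseteq U_{j-1}$ and would violate the second inequality of \eqref{eq:bar}. Hence $S\supseteq U_j$, and the seed $\V_0$ gives $S_j=U_j$ for $0\le j\le k$.
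\end{proof}

\noindent{\bf Step 1}. The empty seed has $r(\emptyset)=0$. For any other seed, $\emptyset\ne S_0\subsetneq\dots\subsetneq S_{r(Q)}$, so $R\le n-1$. By (a)--(c) and Lemma~\ref{lem:ladder}, both $\mathrm H_k$ and $\mathrm B_k$ have depth at least $k$. This proves (i).

\medskip\noindent{\bf Step 2}. From now on $\G$ is undirected. For a connected set $C$, let $\partial C$ be the set of nodes outside $C$ adjacent to it. Let $\bar d(C)$ be the largest degree in $\partial C$, with $\bar d(\V)=-\infty$. Call $C$ \emph{resonant} if $\bar d(C)=\lambda(C)$. The set $S[i]$ is the union of the components of $S$ adjacent to $i$. So $S\supseteq P$ is a barrier over $P$ exactly when every component $C$ of $S$ satisfies
\begin{equation}\label{eq:comp}
\bar d(C)\le\lambda(C)\qquad\text{and}\qquad\bar d(C)<\lambda(C\cap P).
\end{equation}

Take a seed with $r(Q)=R\ge1$. The set $S_{R-1}$ has a resonant component, since otherwise it would be a barrier over itself. Let $j\ge1$, and let $C$ be a resonant component of $S_j$. By \eqref{eq:comp}, $C\cap S_{j-1}$ is a proper subset of $C$. It is a union of components of $S_{j-1}$. If none of these were resonant, replacing $C$ by $C\cap S_{j-1}$ in $S_j$ would give a smaller barrier over $S_{j-1}$ containing $Q$. Descending from $j=R-1$, we therefore find resonant sets
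\[
C_0\subsetneq C_1\subsetneq\dots\subsetneq C_{R-1}.
\]
The numbers $\lambda(C_j)$ are degrees, and by P1 they are distinct. Since $\mathrm B_k$ has $k$ distinct degrees, (iii) follows.

\medskip\noindent{\bf Step 3}. Let $C$ be resonant, with $\mu=\lambda(C)>0$. The number $\mathbf1^\top L_C\mathbf1$ is the total weight of the edges leaving $C$. The Rayleigh principle gives
\begin{equation}\label{eq:half}
\mu|C|\le\mathbf1^\top L_C\mathbf1\le\sum_{i\in\partial C}d_i\le\mu(n-|C|).
\end{equation}
Thus $|C|\le n/2$, and $R\le n/2$.

Suppose that $n\ge6$ is even and $R=n/2$. Then $C=C_{R-1}$ has $n/2$ nodes, and $C'=C_{R-2}=C\setminus\{l\}$ for some $l$. Equality holds in \eqref{eq:half}, so $L_C\mathbf1=\mu\mathbf1$. That is, each node of $C$ has total weight $\mu$ to the outside of $C$. Let $\alpha>0$ be the total weight between $l$ and $C'$. As $|C'|\ge2$, the Rayleigh principle yields
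\[
\lambda(C')\le\mu+\alpha/|C'|<\mu+\alpha=d_l\le\bar d(C').
\]
So $C'$ is not resonant, a contradiction. Hence $R\le\lfloor(n-1)/2\rfloor$ for all $n\ge5$.

\medskip\noindent{\bf Step 4}. It remains to attain this bound. Put $k=\lfloor(n-1)/2\rfloor$ and $g=n-k>k$. Take a path on the nodes $0,\dots,k-1$ with edge weights $\beta>0$, together with $g$ outer nodes. Put $\theta_0=1$. For $0\le j<k$, let $\theta_{j+1}$ be the smallest eigenvalue of the tridiagonal matrix with diagonal $\theta_0,\dots,\theta_j$ and off-diagonal entries $-\beta$. Each $\theta_j$ tends to $1$ as $\beta\to0$.

Join path node $j$ to all outer nodes with equal weights, chosen so that $d_j=\theta_j$. These weights tend to $1/g$, so they are positive for small $\beta$. All outer nodes receive the same total weight from the path, and it tends to $k/g<1$. For small $\beta$ we can therefore join the outer nodes in a clique with equal positive weights, so that each has degree $\theta_k$. Lemma~\ref{lem:ladder} applies with $\V_j=\{j\}$ for $j<k$ and with the outer nodes as $\V_k$. This proves (ii). \hfill$\square$

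\section{The Same Towers in Discrete Time}\label{sec:dt}

Under \eqref{eq:ass}, the discrete-time protocol is
\begin{equation}\label{eq:dt}
x_i(t+1)=(1-\epsilon d_i)x_i(t)+\epsilon f_i(t),\qquad 0<\epsilon<1/\Delta .
\end{equation}
This is the range of step sizes for which \cite[Theorem 6]{FSHA} proves convergence to consensus. We define $t_i$ and $T$ as before, over integer times.

\begin{theorem}\label{thm:dt}
Assume \eqref{eq:ass}, and let $0<\epsilon<1/\Delta$.

(i) Theorem~\ref{thm:law} holds for \eqref{eq:dt} with the same $R(\G)$, and with $K$ depending also on $\epsilon$.

(ii) On $\mathrm H_k$ or $\mathrm B_k$ with $k\ge4$, and under \eqref{eq:init}, every node enters its interval, and
\[
\epsilon T>\exp_{k-3}(1),\qquad 0<c^*<1/\exp_{k-2}(1).
\]
If $\epsilon$ and $x(0)$ are rational, then $c^*$ is rational with denominator greater than $\exp_{k-2}(1)$.
\end{theorem}

For instance, take $\mathrm H_{n-1}$ with $\epsilon=1/n$ and $x(0)=(\frac12,-1,\dots,-1)$. The number of digits needed to write $c^*$ as a fraction outgrows every fixed iterated exponential of $n$.

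\begin{proof}
{\bf Step 1}. For $\mu\in[0,\Delta]$ put $\hat\mu=-\log(1-\epsilon\mu)$, and put $\hat\infty=\infty$. This map is strictly increasing, so it preserves every comparison in \eqref{eq:bar}. Choose $\gamma$ for the numbers $\hat d_i$ and $\hat\lambda(S)$. Equation \eqref{eq:voc} becomes
\begin{equation}\label{eq:dvoc}
e^{\hat d_it}x_i(t)=x_i(0)+\epsilon\sum_{s=0}^{t-1}e^{\hat d_i(s+1)}f_i(s).
\end{equation}
For nonempty $U$, the matrix $W_U=I-\epsilon L_U$ is nonnegative with spectral radius $e^{-\hat\lambda(U)}$. Hence $\|W_U^t\|\le K(1+t)^{n-1}e^{-\hat\lambda(U)t}$. Under the hypothesis of Lemma~\ref{lem:decay}, $u_U(s+1)\le W_Uu_U(s)$ for $a\le s<t$. This gives that lemma with hatted rates.

In the proof of Lemma~\ref{lem:grow}, use $x_C(t+1)\ge W_Cx_C(t)$ on $C$ and $x_m(t+1)\ge\epsilon a_{ml}x_l(t)$ along the path. Then \eqref{eq:dvoc} gives \eqref{eq:push} with hatted rates and a sum in place of the integral. Part (iii) uses the single term $s=b$ of \eqref{eq:dvoc}. So Lemmas~\ref{lem:grow} and~\ref{lem:cascade} hold, with $\hat d_l$ in the definition of an established set and with times rounded up.

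\medskip\noindent{\bf Step 2}. In the proof of Theorem~\ref{thm:law}, put $F_i(t)=\epsilon\sum_{s<t}e^{\hat d_i(s+1)}\tilde f_i(s)$. For $t\ge1$, we have $t_i=t$ exactly when $-x_i(0)\in(F_i(t-1),F_i(t)]$. Those of these intervals that are shorter than $\delta(1+t)^{-2}$ have total length at most $\delta$. So Step 1 of that proof holds with \eqref{eq:good} replaced by
\[
\epsilon e^{\hat d_it_i}f_i(t_i-1)\ge\delta(1+t_i)^{-2}.
\]
This condition and \eqref{eq:dvoc} at $t=t_i$ involve only times up to $t_i-1$, when all nodes with $t_l\ge t_i$ still transmit $0$. Steps 2 to 4 therefore apply with the interval $[0,t_i]$ replaced by $\{0,\dots,t_i-1\}$. In Step 4 the estimate is split at $\lfloor h_j\rfloor$, which costs a factor of at most $e^\gamma$. In Step 5, round $y$ up to an integer and take $\eta=e^{-\hat\Delta(y+1)}$. Then $F_i(y+1)\le1$ and $F_i(y+1)-F_i(y)\ge\epsilon a_{il}\eta^2/2$. This proves (i).

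\medskip\noindent{\bf Step 3}. We turn to (ii), where $\Delta=k$. As in Step 1 of the proof of Theorem~\ref{thm:tower}, all nodes enter and $c^*>0$. Put $\rho_j=1-\epsilon(k-j)$ and $\eta_j=\epsilon/\rho_j$. For $j\ge1$,
\[
\eta_j<1,\qquad\rho_{j-1}/\rho_j=1-\eta_j,\qquad\eta_{j+1}/\eta_j\ge j/(j+1).
\]
Define $m_1=0$, $\omega_j=(1-\eta_j)^{m_j}$ and $m_{j+1}=m_j+\lceil1/(\eta_j\omega_j)\rceil$. We claim that $t_i>m_j$ for all $j\ge1$ and $i\in\V_j$.

The claim is clear for $j=1$. Suppose that $i\in\V_{j+1}$, $j\ge1$, is a counterexample with the smallest $t_i$. For $s<t_i$, the vector $u(s)$ vanishes outside $U_j$, and it vanishes outside $U_{j-1}$ if also $s\le m_j$. Since $\|W_{U_l}\|=\rho_l$, we get $\rho_j^{-s}f_i(s)\le\delta(1-\eta_j)^{\min\{s,m_j\}}$ for $s<t_i$. Now \eqref{eq:dvoc} gives the contradiction
\[
2\le1-\omega_j+(m_{j+1}-m_j)\eta_j\omega_j<2-\omega_j+\eta_j\omega_j<2 .
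\]

The numbers $\sigma_j=\eta_jm_j$ satisfy $\sigma_1=0$ and $\sigma_{j+1}\ge\frac j{j+1}(\sigma_j+e^{\sigma_j})$. Thus $\sigma_2\ge0.5$, $\sigma_3\ge1.4$ and $\sigma_4\ge4>1+e$. For $a\ge0$ we have $\frac45(1+e^{1+a})\ge1+e^a$, so induction gives $\sigma_k\ge1+\exp_{k-3}(1)$. Since $\eta_k=\epsilon$,
\[
\epsilon T>\sigma_k,\qquad c^*\le\|u(m_k)\|\le\delta(1-\epsilon)^{m_k}<e^{-\sigma_k}.
\]
Finally, $c^*=\pi^\top x(T)$, where $\pi$ is the rational vector with $\pi^\top L=0$ and $\pi^\top\mathbf1=1$. So $c^*$ is rational for rational data, and its denominator is at least $1/c^*$.
\end{proof}

\section{Numerical Examples}\label{sec:num}

\begin{example}
Start $\mathrm H_2$ from $(\frac12,-1,-1)$ in continuous time. At first $x_0=\frac12e^{-2t}$ and $x_1=(\frac t2-1)e^{-2t}$, so $t_1=2$. With $s=t-2$, until node $2$ enters we have
\[
x_1=\frac{e^{-4}}4\big(e^{-s}-e^{-3s}\big),\qquad
e^tx_2=-1+\frac{e^{-2}}4\Big(s-\frac{1-e^{-2s}}2\Big).
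\]
Hence $T\approx\frac52+4e^2\approx32.06$. The second waiting time is already exponential in the first.
\end{example}

\begin{example}
We have $\tau_1=2$, $\tau_2=3+e^2$, $\tau_3>32500$ and $\tau_4>10^{14000}$. For a uniform initial state, \eqref{eq:init} holds for some $\delta$ with probability $1/(n2^{n+1})$. So on the five-node network $\mathrm H_4$, with probability at least $1/320$, all constraints are eventually met, but not before time $10^{14000}$. For these initial states $0<c^*<\exp(-10^{14000})$. The consensus value is interior, although a simulation would show it on the boundary.
\end{example}

\begin{example}
Every connected regular undirected network has $R=1$: a single node is a barrier over $\emptyset$ but not over itself, and Theorem~\ref{thm:max}(iii) gives $R\le1$. A star with unit weights and $n\ge3$ has $R=0$: its center is a barrier over itself, and by P1 any seed containing a leaf has $S_0=\V$. So the tail of $T$ is exponential on a star and polynomial on a ring. On $\mathrm B_k$, $k\ge2$, it decays like a power of the $(k-1)$-fold iterated logarithm.
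\end{example}

\section{Conclusion}

The convergence theorems for interval consensus cannot be supplemented by an elementary bound on the time at which the constraints are met. This is so even with unit weights, identical intervals and an interior consensus value. For a common lower bound and uniform initial states as in \eqref{eq:ass}, the resonance depth gives the exact height of the tower on every strongly connected network, in continuous and in discrete time.

Our upper bounds use the common lower bound, through the fact that no agent leaves its interval after entering it. We make no corresponding claim for unequal lower bounds. We also leave open the largest depth of an undirected network with unit weights. For $n=2^k\ge8$ it lies between $\log_2n$ and $n/2-1$.

\end{document}
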